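# Typical instances with cyclic symmetry – local and global solutions of random Standard Quadratic Optimization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cyclically symmetric matrices have been the main source of Standard Quadratic Optimization Problems (StQPs) with exponentially many strict local solutions. We ask what a typical member of this class looks like, when the diagonal is zero and the other parameters are uniformly distributed on a sphere. As the order $n$ grows, with probability tending to one there are $\exp\big((\frac14+o(1))\log^2 n/\log\log n\big)$ strict local solutions. On the same logarithmic scale we find the distribution of their support sizes, almost all of which are $(1+o(1))\log n/\log\log n$. The same laws hold for symmetric matrices with zero diagonal and independent Gaussian entries, so on this scale cyclic symmetry does not raise the typical count. It does leave a mark on the global solutions: with probability tending to one, each of their supports contains a parallelogram of residues modulo $n$.

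**Keywords** Local Solutions; Quadratic Optimization; Evolutionary Stability; Random Circulant Matrices; Random Cayley Graphs

## 1 Introduction

### 1.1 Background and motivation

For a symmetric $n\times n$ matrix $\mathsf A$, the *Standard Quadratic Optimization Problem (StQP)* is

$$\max_{\mathbf x\in\Delta^n}\mathbf x^\top\mathsf A\mathbf x,\qquad \Delta^n=\Big\{\mathbf x\in\mathbb R^n_+:\ \sum_i x_i=1\Big\}.\tag{1}$$

Its strict local solutions are the evolutionarily stable states (*ESS*s) of the partnership game $\mathsf A$, and there can be exponentially many of them. Broom, Cannings and Vickers [3] reached the growth rate $\approx1.4592$, and Bomze, Schachinger and Ullrich [2] raised it to $\approx1.4933$.

The record in [2] comes from a cyclically symmetric (symmetric circulant) matrix. Section 4 of [2] examines the bulk of this class by experiment. The diagonal is set to zero, the remaining parameters are spread uniformly over a sphere, and the numbers and support sizes of the *ESS*s are tabulated. This is done for $n=6$, for $n=7$, and for a three-parameter subfamily with $n=19$. It seems that nobody has asked what the experiment returns for large $n$:

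*How many strict local solutions does a typical cyclically symmetric StQP have?*

*How large are their supports?*

*Does the symmetry show in the global solutions?*

We prove that the typical number is

$$\exp\Big(\big(\tfrac14+o(1)\big)\frac{\log^2n}{\log\log n}\Big).$$

For $0<\kappa<2$, supports of size about $\kappa\log n/\log\log n$ obey the same formula with $\kappa(2-\kappa)/4$ in place of $\frac14$ (Theorem 7). Neither statement depends on the arithmetic of $n$. Both remain true for independent Gaussian entries above a zero diagonal (Corollary 8).

The answer to the third question is yes. Typically, the support of every global solution contains four distinct indices with $s_1+s_3\equiv s_2+s_4 \pmod n$ (Theorem 12).

### 1.2 The random model; basic definitions and notation

We index coordinates by $\mathbb Z_n$. The support of $\mathbf x$ is $I(\mathbf x)$, and $ESS(\mathsf A)$ is the set of strict local solutions of (1). Different *ESS*s have different supports [2, Section 1.2].

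Let $a_1,\dots,a_{\lfloor n/2\rfloor}$ be independent standard normal variables. Put $a_0=0$ and $a_{-d}=a_d$, and let

$$\mathsf A=[a_{ij}],\qquad a_{ij}=a_{i-j}\quad(i,j\in\mathbb Z_n).\tag{2}$$

Positive scaling does not change the solutions of (1), so this is equivalent to the uniform distribution on the sphere. An event holds *with high probability (w.h.p.)* if its probability tends to one as $n\to\infty$ through all integers. Logarithms are natural, and we abbreviate

$$L=\log n,\qquad \ell=\log L,\qquad \Lambda=L^2/\ell,\qquad \varphi(\kappa)=\kappa(2-\kappa)/4 .$$

The *class* of $d\in\mathbb Z_n$ is $\{d,-d\}$, and the class of a pair $(i,j)$ is that of $i-j$. Entries of different classes are independent. For $S\subseteq\mathbb Z_n$, let $D(S)$ be the set of classes of pairs of distinct elements of $S$.

A *short relation* is an equation $\sum_s c_ss=0$ in $\mathbb Z_n$ with integers $c_s$ such that $0<\sum_s|c_s|\le8$. A set is *free* if its elements satisfy no short relation.

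We write $\|\cdot\|$ for the Euclidean norm and the spectral norm, $\mathsf E$ for the all ones matrix and $\mathsf I$ for the identity. We use the following standard estimate [17, Section 4.4]. Let $\mathsf W$ be symmetric of order $k$, with independent centered entries on and above the diagonal, each either standard normal or bounded by 2 in modulus. Then

$$\mathbb E\|\mathsf W\|\le C_0\sqrt k\tag{3}$$

with an absolute constant $C_0$.

### 1.3 Earlier average case results

Previous work on random StQPs concerns independent entries, with the diagonal random as well. For uniform entries, Kingman [10] showed that w.h.p. no local solution has more than $2.49\sqrt n$ positive coordinates. Pittel [14] obtained $2.14\sqrt n$ for a class of densities, and Chen and Pittel [7] record the conjecture that the truth is polylogarithmic. For random games in general see [11] and the discussion in [2, Section 1.3]. We know of no published result that determines the typical number of local solutions of a random StQP up to a factor $1+o(1)$ in the exponent.

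Global solutions are better understood. They are sparse for many distributions [6, 7], and for several of these they use at most two coordinates w.h.p. [5]; see [4] for the Gaussian orthogonal ensemble. By Theorem 12, model (2) needs at least four.

The difficulty in (2) is that a support with additive structure sees the same entry many times. Random Cayley graphs pose the same problem [9], and from that subject we borrow the idea of counting sets by their number of free elements. We also use a bound of Conlon, Fox, Pham and Yepremyan [8] on their clique number.

The paper is organized as follows. Section 2 counts local solutions. Subsections 2.1 and 2.2 prepare geometric and combinatorial tools, Subsections 2.3 and 2.4 prove matching upper and lower bounds, and Subsection 2.5 collects the consequences. Section 3 treats global solutions.

## 2 Counting strict local solutions

### 2.1 Some geometric facts

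The first lemma is a form of Schoenberg's description of squared Euclidean distances [15].

**Lemma 1.** *Let $\mathsf A$ be symmetric with zero diagonal, and let $\mathbf x\in ESS(\mathsf A)$, $S=I(\mathbf x)$ and $v=\mathbf x^\top\mathsf A\mathbf x$. Then $[\mathsf A\mathbf x]_i=v=\max_j[\mathsf A\mathbf x]_j$ for $i\in S$. There are vectors $\mathbf p_i$ with $a_{ij}=\|\mathbf p_i-\mathbf p_j\|^2$ for $i,j\in S$, and $0<a_{ij}\le2v$ for distinct $i,j\in S$.*

*Proof.* The first assertion is the KKT condition. Strict optimality gives $\mathbf z^\top\mathsf A_S\mathbf z<0$ for all nonzero $\mathbf z$ with coordinate sum zero. The matrix $\mathsf G=\frac12(v\mathsf E-\mathsf A_S)$ annihilates $\mathbf x_S$ and is positive definite on these $\mathbf z$. So it is the Gram matrix of distinct vectors $\mathbf p_i$. They satisfy $\|\mathbf p_i\|^2=v/2$ and $\|\mathbf p_i-\mathbf p_j\|^2=a_{ij}$. □

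Squared distances occupy little volume, even if only some of them are recorded.

**Lemma 2.** *Let $F$ be a set of $m\ge1$ unordered pairs from at most $K$ indices. Let $\mathcal K\subset\mathbb R^m$ consist of all vectors $(\|\mathbf p_i-\mathbf p_j\|^2)_{\{i,j\}\in F}$ with $\|\mathbf p_i\|^2\le B$ for all $i$. Then, with an absolute constant $C$,*

$$\operatorname{vol}\mathcal K\le\big(CBK^{3/2}/m\big)^m .$$

*Proof.* The set $\mathcal K$ is a linear image of $\{\mathsf G\succeq0:\ G_{ii}\le B\}$, so it is compact and convex. Let $\mathbf g\in\mathbb R^m$ be standard normal. Let $\mathsf W$ be the symmetric matrix with entries $g_{ij}$ on $F$ and zeros elsewhere, and let $r_i$ be its row sums. Then

$$\sum_{F}g_{ij}(G_{ii}+G_{jj}-2G_{ij})\le B\sum_i|r_i|+BK\|\mathsf W\| .$$

By (3), $w:=\mathbb E\max_{\mathbf y\in\mathcal K}\mathbf g^\top\mathbf y\le(1+C_0)BK^{3/2}$. Urysohn's inequality [13, Chapter 1] says that $\operatorname{vol}\mathcal K$ is at most the volume of a ball of radius $w/\mathbb E\|\mathbf g\|$. That volume is $(O(w/m))^m$. □

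### 2.2 Repeated differences

Let $T\subseteq S\subseteq\mathbb Z_n$. A *partner* of $(i,j)\in T\times S$ is another pair in $T\times S$ of the same class. Having one partner is common, since $(i,j)$ and $(j,i)$ are partners for distinct $i,j\in T$. We call a pair *crowded* if it has at least two.

**Lemma 3.** *If $T$ is free and $|S|=k$, then only $O(k^{11/6})$ pairs are crowded. The implied constant is absolute.*

*Proof.* We may assume that $k$ is large. Call the sets $u+T$ and $u-T$ *translates*, distinguished by $u$ and the sign. Since $T$ is free, two translates of equal sign share at most one point, and two of opposite sign share at most two.

Call a translate *rich* if it contains at least $R=k^{2/3}$ points of $S$. Any $N$ rich translates cover at least $NR-N(N-1)$ points of $S$, which exceeds $k$ for $N=\lceil2k^{1/3}\rceil$. Hence there are at most $2k^{1/3}$ rich translates, and at most $4k^{2/3}$ points lie in more than one of them.

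A partner $(i',j')$ of $(i,j)$ satisfies

$$\text{(I)}\quad j'-j=i'-i\ne0\qquad\text{or}\qquad\text{(II)}\quad j+j'=i+i'.$$

We then call $(j,j')$ a *link* of type I or II.

- A link of type I determines $(i,i')$. Both of its points lie in $(j-i)+T$ and in $(j+i')-T$.
- A link of type II determines $\{i,i'\}$. The point $j$ lies in $(i-j')+T$ and in $(i'-j')+T$.

A link is *poor* if neither of the two translates named for it is rich. We bound the number of poor links through their codegrees.

Fix $j_1\ne j_2$, and let $(j_1,j')$ and $(j_2,j')$ be poor links of type I. Then $j_1-j_2=i_1+i_2'-i_1'-i_2$. By freeness, $j_1-j_2$ determines the right side as a formal sum. If no terms cancel, there are at most four choices for $(i_1,i_1')$, and hence for $j'$. Otherwise $i_1'=i_2'$ or $i_1=i_2$, and then $j_1,j_2,j'$ lie in a common translate that is not rich. At most two translates contain both $j_1$ and $j_2$, so there are at most $2R$ choices for $j'$.

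Next fix $j_1'\ne j_2'$, and let $(j,j_1')$ and $(j,j_2')$ be poor links of type II. Now $j_1'-j_2'$ determines the formal sum $i_1+i_1'-i_2-i_2'$. If no terms cancel, $j$ is determined. Otherwise we may label so that $i_1'=i_2'$. Then $i_1$ is determined, and $j$ lies in the translate $(i_1-j_1')+T$, which is not rich. So there are at most $R$ choices for $j$.

Thus the poor links of either type form a bipartite graph on $k+k$ vertices whose degrees on one side satisfy $\sum\deg(\deg-1)\le2Rk^2$. As in [12], the Cauchy–Schwarz inequality bounds the number of edges by $O(R^{1/2}k^{3/2})=O(k^{11/6})$. Each link supplies a partner to at most two pairs $(i,j)$. Discard these pairs, and also the at most $4k^{5/3}$ pairs whose $j$ lies in several rich translates.

If a remaining pair $(i,j)$ has a partner, then $j$ lies in exactly one rich translate $u\pm T$, say $j=u\pm b$ with $b\in T$. Discard the at most $k$ pairs with $i=b$.

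Suppose first that the translate is $u+T$. A partner of type I would force $i=b$, and so would one of type II with $u=i'-j'$. Hence the partner is of type II with $u=i-j'$, which gives $i'=b$. If the translate is $u-T$, the partner is of type I with $u=j+i'$, and again $i'=b$. In both cases the partner is unique. □

### 2.3 The upper bound

Put $K=\lceil L\ell^2\rceil$.

**Lemma 4.** *Fix $0<\varepsilon<1$. In model (2), w.h.p. all of the following hold.*

*(a) Every ESS has at most $K$ positive coordinates.*

*(b) Every $\mathbf x\in\Delta^n$ with $|I(\mathbf x)|\le K$ satisfies $\max_j[\mathsf A\mathbf x]_j\ge(1-\varepsilon)\sqrt{2L}\,\|\mathbf x\|$.*

*(c) Every $S$ with $|S|\le K$ satisfies $\sum_{d\in D(S)}a_d^2\le4K^2$.*

*Proof.* (a) By Lemma 1, the support of an *ESS* is a clique in the Cayley graph generated by $\{d:a_d>0\}$. Each nonzero class belongs to this set independently with probability $\frac12$. By [8], such a random Cayley graph on any group of order $n$ has clique number $O(\log n\log\log n)$ w.h.p.

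(b) Fix $S$ with $|S|=K$ and a unit vector $\mathbf y$ supported in $S$. Exclude the at most $2K^2$ indices $j$ with $2j\in S+S$. From the rest, choose indices $j$ greedily so that all pairs $(j,s)$ with $s\in S$ have different classes. Each choice excludes at most $2K^2$ indices. We obtain at least $n/(2K^2)-1$ independent standard normal variables $[\mathsf A\mathbf y]_j$. For large $n$, they all stay below $(1-\frac\varepsilon2)\sqrt{2L}$ with probability at most $\exp(-n^{\varepsilon/2})$.

Take a union bound over at most $n^K$ sets $S$, and over a $\frac1K$-net of at most $(3K)^K$ unit vectors for each. W.h.p. all entries have modulus at most $3\sqrt L$. Rounding $\mathbf x/\|\mathbf x\|$ to the net then changes each coordinate of $\mathsf A\mathbf x/\|\mathbf x\|$ by at most $3\sqrt{L/K}=o(1)$.

(c) For $m\le K^2/2$ we have $\mathbb P[\chi^2_m>4K^2]\le2^{m/2}e^{-K^2}\le e^{-K^2/2}$, whereas $n^K=e^{o(K^2)}$. □

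**Proposition 5.** *Fix $\delta>0$. In model (2), w.h.p. for all $k$ simultaneously, the number of ESSs with support size $k$ is at most*

$$\exp\big((\max\{\varphi(k\ell/L),0\}+\delta)\Lambda\big).$$

*Proof.* Fix $0<\varepsilon\le\frac1{20}$. Steps 1 to 3 derive necessary conditions for an *ESS* when the conclusions of Lemma 4 hold. Step 4 bounds the unconditional probability of these conditions. All error terms are uniform.

*Step 1: listing the support.* Let $\mathbf x$ be an *ESS* with value $v$ and support $S$ of size $k\le K$. List $S$ in order of decreasing weight. Call an element *bound* if it occurs with nonzero coefficient in a short relation among itself and its predecessors. Let $T$ be the set of the other elements, and $t=|T|$. Then $T$ is free.

Given its predecessors, a bound element has at most $64(2K+1)^7$ possible values. So the number of lists with given $k$ and $t$ is at most

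$$n^te^{O(K\log K)}=e^{tL+o(\Lambda)}.\tag{4}$$

Lists with $t<L/\ell^2$ contribute only $e^{o(\Lambda)}$. From now on let $L/\ell^2\le t\le k\le K$.

*Step 2: the entries have large norm.* Let $J$ consist of the first $\lceil L^{0.9}\rceil$ elements of the list, so that $x_j\le L^{-0.9}$ for $j\notin J$. Define

$$\mathcal P=\{(i,j)\in(T\setminus J)\times S:\ i\ne j,\text{ and either } j\in J\text{ or }(i,j)\text{ is not crowded}\}.$$

Let $\mathcal D$ be the set of classes occurring in $\mathcal P$. Both sets depend only on the list.

Two different pairs $(i,j),(i',j')\in(T\setminus J)\times J$ have different classes, because otherwise the later of $i,i'$ would be bound. Consequently, every class occurs at most twice in $\mathcal P$.

Sum the equations $[\mathsf A\mathbf x]_i=v$ over $i\in T\setminus J$, and remove the crowded terms with $j\notin J$. By Lemmas 1 and 3,

$$\sum_{(i,j)\in\mathcal P}x_ja_{ij}\ge(t-|J|)v-O(K^{11/6})\,L^{-0.9}\cdot2v=(1-o(1))tv .$$

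By Cauchy–Schwarz, the square of the left side is at most $t\|\mathbf x\|^2\cdot2\sum_{d\in\mathcal D}a_d^2$. Lemma 4(b) gives $v^2\ge2(1-\varepsilon)^2L\|\mathbf x\|^2$. Hence, for large $n$,

$$\sum_{d\in\mathcal D}a_d^2\ge(1-3\varepsilon)tL.\tag{5}$$

*Step 3: the entries lie in a set of small volume.* Put $B=\ell^5$. By Lemma 4(c), at most $4K^2/B^2$ classes in $D(S)$ have $a_d>B$. By Lemma 3, at most $8K^2/B^2+O(K^{11/6})\le t^2/\ell$ pairs in $T\times S$ have $a_{ij}>B$. So for some $i_0\in T$, the set $S'=\{j\in S:a_{i_0j}\le B\}$ satisfies

$$|S\setminus S'|\le t/\ell.\tag{6}$$

Translate the vectors of Lemma 1 so that $\mathbf p_{i_0}=\mathbf o$. Then $\|\mathbf p_j\|^2\le B$ for $j\in S'$.

For any $S'$ obeying (6), the set $\mathcal P\cap(S'\times S')$ has $(1-o(1))tk$ elements. Its classes therefore form a set $\mathcal D'\subseteq\mathcal D$ of size $m\ge(\frac12-o(1))tk$. Select one of its pairs from each class by a fixed rule, and apply Lemma 2. Since $CBK^{3/2}/m\le L^{-1/2+o(1)}$, we get

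$$(a_d)_{d\in\mathcal D'}\in\mathcal K,\qquad \operatorname{vol}\mathcal K\le\exp\big(-(\tfrac14-o(1))tk\ell\big).\tag{7}$$

The set $\mathcal K$ depends only on the list and on $S'$.

*Step 4: counting.* Fix a list and a set $S'$ obeying (6), and write $\mathbf a=(a_d)_{d\in\mathcal D}$. Where (5) holds,

$$e^{-\|\mathbf a\|^2/2}\le e^{-(1-4\varepsilon)tL/2}\,e^{-\varepsilon\|\mathbf a\|^2/2}.$$

Integrating the Gaussian density, we see that (5) and (7) hold together with probability at most

$$e^{-(1-4\varepsilon)tL/2}\cdot\operatorname{vol}\mathcal K\cdot\varepsilon^{-tk/2}.$$

Multiply by (4) and by the at most $2^K$ choices of $S'$. The expected number of lists passing both tests for some $S'$ is at most

$$\exp\Big(t\big[(\tfrac12+2\varepsilon)L-(\tfrac14-\varepsilon)k\ell\big]+o(\Lambda)\Big).$$

Put $\kappa=k\ell/L$. The bracket can be positive only if $\kappa<3$. In that case $t\le k$ bounds the exponent by $(\varphi(\kappa)+15\varepsilon+o(1))\Lambda$. Choose $\varepsilon<\delta/20$. Markov's inequality and a union bound over the at most $K^2$ pairs $(t,k)$ finish the proof. □

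### 2.4 Finding many local solutions

**Proposition 6.** *Fix $0<\kappa<2$ and $\delta>0$. In model (2), w.h.p. there are at least $\exp((\varphi(\kappa)-\delta)\Lambda)$ ESSs with support size $(\kappa+o(1))L/\ell$.*

*Proof.* Choose $\varepsilon>0$ so small that $\theta:=\frac\kappa4+\frac12(1+\varepsilon)^2$ satisfies $\theta<1$ and $\kappa(1-\theta)>\varphi(\kappa)-\delta$. Put

$$k=\lfloor\kappa L/\ell\rfloor,\qquad\mu=(1+\varepsilon)\sqrt{2L/k},\qquad p=\mathbb P\big[|a_1-\mu|\le k^{-1/2}\big].$$

Then $\mu\to\infty$ and $p=\Theta(k^{-1/2}e^{-\mu^2/2})$, so $p^{k/2}=n^{-\theta+o(1)}$.

*Nearly constant submatrices.* There are $(1-o(1))n^k$ ordered $k$-tuples $S$ of distinct elements forming a free set. Each has $|D(S)|=\binom k2$. Call such a tuple *good* if $|a_d-\mu|\le k^{-1/2}$ for all $d\in D(S)$. The number $X$ of good tuples satisfies

$$\mathbb EX=(1-o(1))n^kp^{\binom k2}=\exp\big((\kappa(1-\theta)+o(1))\Lambda\big).$$

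Fix $S$. For a second free tuple, join two of its positions if their class lies in $D(S)$. If a spanning forest of this graph has $r$ edges, then the graph has at most $rk/2$ edges. There are at most $k^{4r}n^{k-r}$ such tuples: choose the forest, the differences along its edges, and one element in each component. Therefore

$$\frac{\mathbb EX^2}{(\mathbb EX)^2}\le(1+o(1))\sum_{r\ge0}\big(k^4n^{-1}p^{-k/2}\big)^r=1+o(1),$$

and $X\ge\frac12\mathbb EX$ w.h.p.

*Optimizing on a good face.* Condition on $S$ being good. Then $\mathsf A_S=\bar\mu(\mathsf E-\mathsf I)+\mathsf W$, where $\bar\mu=\mu+o(1)$ is the conditional mean of an entry. Above the diagonal, $\mathsf W$ has independent centered entries bounded by $2k^{-1/2}$. By (3), $\|\mathsf W\|\le\sqrt\mu$ with conditional probability $1-o(1)$.

In that case the objective $\bar\mu-\bar\mu\|\mathbf x\|^2+\mathbf x^\top\mathsf W\mathbf x$ is strictly concave on the face spanned by $S$. Let $\mathbf x$ be its maximizer there, with value $v$. Comparison with the barycenter gives

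$$(\bar\mu-\sqrt\mu)\|\mathbf x\|^2\le\bar\mu-v\le(\bar\mu+\sqrt\mu)/k .$$

Hence $v=(1+o(1))\mu$ and $\|\mathbf x\|^2=(1+o(1))/k$. It follows that $|I(\mathbf x)|\ge(1-o(1))k$. Since $\sum_{s\in S}(x_s-\frac1k)^2=o(1/k)$, we also have $\max_sx_s=o(k^{-1/2})$.

*Leaving the face.* Condition further on all entries of $\mathsf A_S$, and let $j\notin S$. If the class of $(j,s)$ lies in $D(S)$, then $j=s+s'-s''$ with $s',s''\in S$ and no cancellation. By freeness, this happens for at most two $s\in S$. Likewise, there is at most one unordered pair $s\ne s'$ for which $(j,s)$ and $(j,s')$ share a class, since this means $2j=s+s'$.

Thus $[\mathsf A\mathbf x]_j$ is conditionally normal, with mean $o(\mu)$ and variance at most $(1+o(1))/k$. It reaches $v$ with probability at most

$$\exp\big(-(1-o(1))k\mu^2/2\big)=o(1/n).$$

So, with conditional probability $1-o(1)$, we have $[\mathsf A\mathbf x]_j<v$ for all $j\notin S$. Near $\mathbf x$, moving mass off the face then strictly lowers the objective, and on the face $\mathbf x$ is the unique maximizer. Therefore $\mathbf x\in ESS(\mathsf A)$.

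The expected number of good tuples for which this construction fails is $o(\mathbb EX)$. So w.h.p. it succeeds for at least $\frac14\mathbb EX$ tuples. The support of the resulting *ESS* contains all but $o(k)$ elements of the tuple. Hence one *ESS* arises from at most $k^kn^{o(k)}=e^{o(\Lambda)}$ tuples, and the assertion follows. □

### 2.5 Consequences for counting *ESS*s

Let $N(\alpha,\beta)$ be the number of $\mathbf x\in ESS(\mathsf A)$ with $\alpha L/\ell\le|I(\mathbf x)|\le\beta L/\ell$.

**Theorem 7.** *For the random cyclically symmetric matrix (2), the following limits hold in probability as $n\to\infty$.*

*(a) $\Lambda^{-1}\log|ESS(\mathsf A)|\to\frac14$.*

*(b) For $0\le\alpha<\beta\le2$,*

$$\Lambda^{-1}\log N(\alpha,\beta)\to\max_{\alpha\le\kappa\le\beta}\frac{\kappa(2-\kappa)}4,$$

*while $\Lambda^{-1}\log(1+N(2,\infty))\to0$.*

*(c) For every $\varepsilon>0$, $N(1-\varepsilon,1+\varepsilon)/|ESS(\mathsf A)|\to1$.*

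*Proof.* For the upper bounds in (a) and (b), sum Proposition 5 over the at most $n=e^{o(\Lambda)}$ support sizes. For the lower bounds, apply Proposition 6 with $\kappa\in(\alpha,\beta)$ and use the continuity of $\varphi$. Part (c) follows because $\varphi$ attains its maximum $\frac14$ only at $\kappa=1$. □

**Corollary 8.** *Theorem 7 also holds for a symmetric matrix with zero diagonal and independent standard normal entries above the diagonal.*

*Proof.* Let the classes be the unordered pairs. Lemma 4(a) now follows from $n^K2^{-\binom K2}\to0$. In part (b) all rows $j\notin S$ are independent, and part (c) is unchanged.

In Proposition 5 take $T=S$. Then (4) holds trivially. Every off-diagonal class occurs exactly twice in $T\times S$, so Lemma 3 is not needed.

In Proposition 6 use all tuples of distinct indices. The count $k^{4r}n^{k-r}$ remains valid, because both ends of a forest edge lie in $S$. For $j\notin S$, the variable $[\mathsf A\mathbf x]_j$ is conditionally normal with mean zero and variance $\|\mathbf x\|^2$. The rest is unchanged. □

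## 3 Global solutions

A *parallelogram* is a set of four distinct elements of $\mathbb Z_n$ that can be labeled so that $s_1+s_3=s_2+s_4$. Its opposite sides carry equal entries, so one large entry is used twice. We show that no support without a parallelogram can match this advantage.

### 3.1 A good parallelogram

**Lemma 9.** *Fix $\varepsilon>0$. In model (2), w.h.p. the barycenter of some parallelogram has value at least $(\sqrt{5/8}-\varepsilon)\sqrt L$.*

*Proof.* Fix $0<\theta<\sqrt{2/5}$. Consider the $(1-o(1))n^2$ pairs $(b,c)$ for which $b,c,b+c,b-c$ have distinct nonzero classes. Let $X$ count those with

$$a_b,\,a_c\ge2\theta\sqrt L\qquad\text{and}\qquad a_{b+c},\,a_{b-c}\ge\theta\sqrt L .$$

Then $\mathbb EX=n^{2-5\theta^2+o(1)}\to\infty$.

A given pair shares exactly one class with $O(n)$ others. Such sharing raises the joint probability by a factor of at most $n^{2\theta^2+o(1)}$. It shares two or more classes with only $O(1)$ pairs. Hence

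$$\operatorname{Var}X/(\mathbb EX)^2\le n^{2\theta^2-1+o(1)}+O(1/\mathbb EX)\to0,$$

and $X>0$ w.h.p. For a pair counted by $X$, the barycenter of $\{0,b,b+c,c\}$ has value

$$\tfrac18(2a_b+2a_c+a_{b+c}+a_{b-c})\ge\tfrac54\theta\sqrt L .$$

Finally, $\frac54\sqrt{2/5}=\sqrt{5/8}$. □

### 3.2 Supports without parallelograms

**Lemma 10.** *Fix $M\in\mathbb N$ and $\varepsilon>0$. In model (2), w.h.p. every set $U$ with $2\le|U|\le M$ that contains no parallelogram satisfies*

$$\sum_{\{i,j\}\subseteq U}a_{ij}^2\le(2+3\varepsilon)(|U|-1)L .$$

*Proof.* Given $d_1,\dots,d_r$, consider the classes of those $d$ for which $d$ or $2d$ equals $\sum c_id_i$ with integers $|c_i|\le2$. Their number is bounded in terms of $r$. The chi-square tail and a union bound over $n^r$ choices show that w.h.p., for all $0\le r\le M$ and all $d_1,\dots,d_r$,

$$\text{the sum of }a_d^2\text{ over these classes is at most }(2r+\varepsilon)L.\tag{8}$$

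If $3\mid n$, we may also assume $2a_{n/3}^2\le\varepsilon L$.

View the pairs in $U$ as edges. Two disjoint edges of one class would form a parallelogram. So the edges of a class form a single edge, a path $s-d,s,s+d$, or a triangle. Call the class *double* in the second case. The third case occurs only for the class of $n/3$.

Choose a maximal family of double classes $d_1,\dots,d_r$ whose $2r$ edges form a forest. Adding the two edges of any other double class $d$ creates a cycle. If the cycle uses both of them, they are consecutive. So $d$ or $2d$ is a combination of $d_1,\dots,d_r$ as in (8), and the sum of $a_d^2$ over all double classes is at most $(2r+\varepsilon)L$.

Extend the forest to a spanning tree of $U$ by $|U|-1-2r$ edges. Every difference in $U$ is then a combination, as in (8), of $|U|-1-r$ generators. Hence the sum of $a_d^2$ over $D(U)$ is at most $(2(|U|-1-r)+\varepsilon)L$. Adding the two sums, and $2a_{n/3}^2$ if necessary, proves the lemma. □

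**Lemma 11.** *Let $x_1\ge\dots\ge x_M\ge0$ have sum one, and put $q_k=\sum_{j\le k}x_j^2$ and $b_k=2x_k\sqrt{q_{k-1}}$. If $g_2,\dots,g_M\ge0$ satisfy $\sum_{k=2}^ug_k^2\le u-1$ for all $u\le M$, then*

$$\sum_{k=2}^Mb_kg_k\le\frac{53}{96}.$$

*Proof.* Take a maximizer $(\mathbf x,\mathbf g)$, with value $v$. After dropping zero coordinates we may assume $x_M>0$ and $M\ge2$. Call $u$ *tight* if its constraint holds with equality. Both $1$ and $M$ are tight.

If $u$ is tight and $1<u<M$, then $g_u\ge1\ge g_{u+1}$. This forces $x_u>x_{u+1}$. Otherwise $b_{u+1}>b_u$, and moving a small amount from $g_u^2$ to $g_{u+1}^2$ would increase $v$.

We claim that every index is tight. Suppose that $l-1$ and $r$ are consecutive tight indices with $r>l$. The constraints between them are slack, so $(g_l,\dots,g_r)$ is proportional to $(b_l,\dots,b_r)$. This block contributes

$$\Big((r-l+1)\sum_{k=l}^rb_k^2\Big)^{1/2},$$

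and the same formula remains attainable after a small change of $\mathbf x$.

Put $i=l$ if $x_{l-1}>x_l$. Otherwise $l=2$ and $x_1=x_2$, and we put $i=1$. Move a little mass from $x_r$ to $x_i$. This preserves the ordering and strictly decreases $P=x_ix_r$. Let $w=q_r-x_i^2-x_r^2$, which is unchanged by the move. Then

$$\sum_{k=l}^rb_k^2=\text{const}+4(w-P)^2 .$$

Initially $w\ge x_i^2\ge P$, so this sum strictly increases. No $b_k$ outside the block decreases. This contradicts maximality and proves the claim.

So all $g_k=1$ and $v=\sum_kb_k$, a function of $\mathbf x$ that is homogeneous of degree two. Decreasing $x_M$ and renormalizing cannot increase it. This gives $v\le\sqrt{q_{M-1}}\le\sqrt{q_M}$.

Suppose first that $x_1+x_2\le\frac12$. If $x_1\le\frac14$, then $q_M\le x_1\le\frac14$. Otherwise $q_M\le x_1^2+(\frac12-x_1)(1-x_1)\le\frac14$. In both cases $v\le\frac12$.

Now suppose that $z=1-x_1-x_2<\frac12$. We have

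$$\sum_{3\le j<k}x_j^2x_k\le z^3/6 .$$

This follows by induction on the number of terms from $y^2(1-y)+\frac16(1-y)^3\le\frac16$ for $0\le y\le1$, which is equivalent to $y(7y^2-9y+3)\ge0$. Using $2\sqrt{q_{k-1}}\le\frac12+2q_{k-1}$ for $k\ge3$, and then $x_1x_2\le(1-z)^2/4$, we obtain

$$v\le2x_1x_2(1-2z)+2z(1-z)^2+\frac z2+\frac{z^3}3\le\frac12+\frac z2-\frac32z^2+\frac43z^3 .$$

On $[0,\frac12]$ the right side is largest at $z=\frac14$, where it equals $\frac{53}{96}$. □

### 3.3 Consequences for global solutions

**Theorem 12.** *For the random cyclically symmetric matrix (2), w.h.p. both of the following hold.*

*(a) The optimal value of (1) exceeds $0.79\sqrt{\log n}$.*

*(b) Every $\mathbf x\in\Delta^n$ whose support contains no parallelogram has value below $0.781\sqrt{\log n}$.*

*In particular, w.h.p. every global solution has a parallelogram in its support, and so does every feasible point attaining 99% of the optimal value.*

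*Proof.* Part (a) follows from Lemma 9, since $\sqrt{5/8}>0.79$.

For (b), fix $M$ and $\varepsilon$, and assume the conclusion of Lemma 10. We use the sampling argument that underlies grid approximation of StQPs [1] and Maurey's empirical method [17]. Draw $M$ indices independently from $\mathbf x$, and let $\mathbf y$ be their empirical distribution. Since the diagonal is zero, $\mathbb E\,\mathbf y^\top\mathsf A\mathbf y=(1-\frac1M)\mathbf x^\top\mathsf A\mathbf x$. Fix an outcome $\mathbf y$ with at least this value.

List $I(\mathbf y)\subseteq I(\mathbf x)$ as $s_1,s_2,\dots$ by decreasing weight, and put

$$g_k^2=\frac1{(2+3\varepsilon)L}\sum_{j<k}a_{s_js_k}^2 .$$

By Lemma 10, these numbers satisfy the constraints of Lemma 11. With $b_k$ formed from the weights of $\mathbf y$, the Cauchy–Schwarz inequality gives

$$\Big(1-\frac1M\Big)\mathbf x^\top\mathsf A\mathbf x\le\mathbf y^\top\mathsf A\mathbf y\le\sqrt{(2+3\varepsilon)L}\,\sum_kb_kg_k\le\frac{53}{96}\sqrt{(2+3\varepsilon)L}.$$

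Since $\frac{53}{96}\sqrt2<0.7808$, part (b) follows for large $M$ and small $\varepsilon$. The last assertion uses $0.99\cdot0.79>0.781$. □

## 4 Conclusion

We have determined, on the logarithmic scale, the limiting outcome of the experiment of [2] on the full class of cyclically symmetric matrices with zero diagonal. A typical instance has more strict local solutions than any power of $n$, but far fewer than the exponential records. Its count agrees on this scale with that of a Gaussian instance without cyclic symmetry. The matrices with exponentially many *ESS*s are thus exceptional even within their own class. Global solutions, on the other hand, must exploit the repeated entries.

The results are asymptotic, and their error terms decay too slowly to predict the tables of [2] or small extremal examples such as that of [16]. They do not cover the subfamilies with additional multiplier symmetry used in [2, Section 2.8]. We have also shown only that the support of a global solution *contains* a parallelogram. We conjecture that w.h.p. it *is* one, and that the constant $\sqrt{5/8}$ in Lemma 9 gives the asymptotic optimal value.
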